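# How far can the kernel be misspecified in location-scale tests for quantitative trait loci in a backcross?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, Liu and Pu found the limiting distribution of the likelihood ratio test (LRT) for a quantitative trait locus (QTL) effect in location and scale, assuming that the phenotype distribution belongs to the fitted family. We study how far this assumption can be relaxed in their backcross model without double recombination. For every kernel satisfying their conditions and every recombination frequency $r\in(0,1/2]$, some scale-contaminated null distribution makes the statistic grow linearly in the sample size $n$. For the normal kernel and a null distribution with finite variance, skewness $\gamma$ and kurtosis $\kappa$, the statistic is bounded in probability exactly when $\kappa<\infty$ and $r\{\kappa+1+\sqrt{(\kappa-3)^2+8\gamma^2}\}<4$. It has order $n^{1/3}$ at equality, given eight moments, and order $n$ beyond. In the linear regime, permutation restores the level but not the power. With the normal kernel and symmetric errors of finite kurtosis, the detectable location effects have order $n^{-1/4}$ instead of $n^{-1/2}$. With any of the kernels, a genome scan can be inconsistent against a fixed effect.

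## 1 Introduction

Interval mapping (Lander and Botstein, 1989) looks for a QTL between two markers by comparing a mixture fit with a single-density fit. In a backcross, the marker genotypes place individual $i$ in a class $c_i\in\{1,2,3,4\}$, with probabilities
$$(p_1,p_2,p_3,p_4)=\tfrac12(1-r,\ r,\ r,\ 1-r),$$
where $r$ is the recombination frequency between the markers. Without double recombination, the phenotype densities in the four classes are
$$f_1,\qquad \theta f_1+(1-\theta)f_2,\qquad (1-\theta)f_1+\theta f_2,\qquad f_2. \tag{1}$$
The unknown $\theta\in[0,1]$ describes the position of the QTL.

Chen and Chen (2005) derived the null limit of the LRT for normal densities with a common variance. Korol et al. (1996) argued for including variance effects. Liu et al. (2020) allowed $f_1$ and $f_2$ to be arbitrary members of a location-scale family with a known kernel. They proved that the LRT statistic converges to the supremum of a $\chi^2_2$ process and obtained its local power at distance $n^{-1/2}$. Liu and Hu (2023) treated double recombination, and Ekvall et al. (2026) give a general theory for LRTs with unidentifiable nuisance parameters.

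In practice the kernel is a working assumption. In regular problems, a wrong kernel replaces a chi-square limit by a weighted chi-square limit (Foutz and Srivastava, 1977; Kent, 1982). For normal-theory tests of variances, the weight depends on the kurtosis (Box, 1953). One might hope to extend the results of Liu et al. in the same way, at least for close markers, since only a fraction $r$ of the data is then fitted by a mixture.

There is a known obstacle. A mixture can fit non-normal data better than one normal density even when no QTL is present. The resulting spurious peaks were described by Broman (2003) and Feenstra and Skovgaard (2004). Rabier (2014) proved robustness to a different error, a wrong recombination model. For unlabelled Gaussian mixtures with a fixed variance, Rose et al. (1990) and Serov et al. (2026) obtained eigenvalue conditions for the local stability of coincident components. We know of no earlier exact criterion for boundedness of the location-scale LRT under a wrong kernel, nor of a lower bound covering all kernels.

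We make four contributions.

First, the hoped-for extension is impossible. For every kernel admitted by Liu et al. and every $r\in(0,1/2]$, there is a null distribution under which the statistic has order $n$.

Second, for the normal kernel and finite variance, we find exactly when the extension holds. The answer depends only on $r$, the skewness and the kurtosis. We give the limit below and above the threshold, and at the threshold under eight moments.

Third, above the threshold and for symmetric errors with finite kurtosis, no choice of critical value detects location effects of size $o(n^{-1/4})$. This rate is exact for the permutation test.

Fourth, for every kernel, a permutation-calibrated genome scan can have trivial limiting power against a fixed effect and can select the wrong chromosome.

Section 2 states these results, Section 3 evaluates the threshold for familiar distributions, and Section 4 discusses their scope. All proofs are in the Appendix.

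## 2 Main results

Fix $r\in(0,1/2]$ and a kernel $f$, and write $f(y;\mu,\sigma)=\sigma^{-1}f\{(y-\mu)/\sigma\}$ and $f_h=f(\cdot\,;\mu_h,\sigma_h)$. Individuals are sampled independently, so the class sizes $n_1,\dots,n_4$ are multinomial. Put
$$t=2\theta-1,\qquad (x_1(t),x_2(t),x_3(t),x_4(t))=(1,t,-t,-1).$$
The log-likelihood of (1) and the LRT statistic are
$$l_n(t,f_1,f_2)=\sum_{i=1}^n\log\Big\{\frac{1+x_{c_i}(t)}2f_1(y_i)+\frac{1-x_{c_i}(t)}2f_2(y_i)\Big\},\qquad R_n=2\Big(\sup l_n-\sup_{f_1=f_2}l_n\Big). \tag{2}$$

Let $Y,Y_1,Y_2,\dots$ be independent with distribution $G$ and independent of all genotypes. Under the *null distribution $G$* we observe $y_i=Y_i$. There is then no QTL, but $G$ need not belong to the fitted family.

### 2.1 Asymptotic properties under the null

With $q=\frac12\log(f_1/f_2)$, the null expectation of $l_n/n$ is
$$l(t,f_1,f_2)=\tfrac12E\log\{f_1(Y)f_2(Y)\}+\tfrac r2E\log\{\cosh^2q(Y)-t^2\sinh^2q(Y)\}. \tag{3}$$
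This is largest at $t=0$. Define
$$\Delta(G,r)=\sup_{f_1,f_2}l(0,f_1,f_2)-\sup_{\mu,\sigma}E\log f(Y;\mu,\sigma)\ \ge0.$$

Conditions K and I below are stated in the Appendix. Condition K asks that $f$ be positive, continuous and $O(|y|^{-\nu})$ for some $\nu>1$. Every kernel of Liu et al. satisfies it. Condition I is an integrability condition that holds for every compactly supported distribution.

**Theorem 1.** *Let $f$ satisfy Condition K with exponent $\nu$, and let $r\in(0,1/2]$ and $\rho_0\in(1/\nu,1)$. Let $P$ have a bounded density and satisfy Condition I, and let $P_k$ be its image under $y\mapsto ky$. For every sufficiently large $k$ there is $\rho\in(0,\rho_0)$ such that, under the null distribution $G=(1-\rho)P+\rho P_k$,*
$$R_n/n\stackrel{p}{\to}2\Delta(G,r)>0.$$

Thus every test with critical values $o(n)$ has type I error tending to one. The distribution $G$ can be taken smooth, symmetric, unimodal and compactly supported. For the normal, logistic and extreme-value kernels we may instead take $P$ to have density $f$ and $\nu$ arbitrarily large. An arbitrarily small contamination of the assumed model then suffices.

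For the normal kernel we can identify all the bad distributions with finite variance. Since $R_n$ is invariant under changes of location and scale, we standardize $G$ so that $EY=0$ and $EY^2=1$. Put $\gamma=EY^3$, $\kappa=EY^4$ and
$$T(y)=\begin{pmatrix}y\\ (y^2-1)/\sqrt2\end{pmatrix},\qquad M=\operatorname{Cov}T(Y)=\begin{pmatrix}1&\gamma/\sqrt2\\ \gamma/\sqrt2&(\kappa-1)/2\end{pmatrix}.$$
The eigenvalues of $M$ are
$$\lambda_{1},\lambda_2=\tfrac14\Big\{\kappa+1\pm\sqrt{(\kappa-3)^2+8\gamma^2}\Big\},\qquad \lambda_2\le1\le\lambda_1.$$
Let $e=(e_1,e_2)^\top$ be a unit eigenvector for $\lambda_1$. If $\kappa=\infty$, set $\lambda_1=\infty$ and $e=(0,1)^\top$. Let $z$ and $z_{hk}$ be independent standard normal variables.

**Theorem 2.** *Let the kernel be normal, let $r\in(0,1/2]$, and let the null distribution $G$ have mean zero and variance one.*

*(i) If $r\lambda_1<1$, then*
$$R_n\stackrel{d}{\to}\sup_{|t|\le1}\ \sum_{h=1}^2\frac{\lambda_h\big(\sqrt{1-r}\,z_{h1}+\sqrt r\,t\,z_{h2}\big)^2}{1-r\lambda_h(1-t^2)}.$$

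*(ii) If $r\lambda_1=1$ and $EY^8<\infty$, then $D=\frac r{12}E\{e^\top T(Y)\}^4-\frac12+\frac14e_1^4$ is positive, and*
$$n^{-1/3}R_n\stackrel{d}{\to}\frac32\Big\{\frac{(1-r)^2}{4Dr^2}\Big\}^{1/3}|z|^{4/3}.$$
*Without the eighth moment, $R_n$ is still unbounded in probability.*

*(iii) If $r\lambda_1>1$, then $R_n/n\stackrel{p}{\to}2\Delta(G,r)>0$.*

When $\gamma=0$ and $\kappa=3$, Part (i) gives the limit of Liu et al. The condition $r\lambda_1\le1$ is what a Hessian calculation at $f_1=f_2$ suggests. The main difficulty is to show that it also excludes every distant maximum of (3), whatever the other features of $G$. We do this in Lemma 3. That lemma needs the genetic restriction $r\le1/2$: Remark A.1 shows that it is false at $r=0.52$.

### 2.2 Power analysis

Let $g_i=\pm1$ code the QTL genotype, so that $E(g_i\mid c_i)=x_{c_i}(t_0)$ for some $t_0\in[-1,1]$. Consider the location alternative
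$$y_i=Y_i+\delta g_i. \tag{4}$$
Let $R_n^\pi$ be the statistic after a uniform random permutation $\pi$ of the marker data. The permutation test (Churchill and Doerge, 1994) rejects when $\hat p_n=\Pr(R_n^\pi\ge R_n\mid\text{data})\le\alpha_0$, where $\alpha_0\in(0,1)$. Its level is at most $\alpha_0$ under every null distribution.

**Theorem 3.** *Let the kernel be normal and $r\in(0,1/2]$. Let $G$ be symmetric about zero, with variance one and $1+2/r<\kappa<\infty$. Consider (4) with $\delta=\delta_n\to0$.*

*(i) If $n^{1/4}\delta_n\to0$, then*
$$\sup_{u\in\mathbb R}\big|\Pr\nolimits_{\delta_n}(R_n>u)-\Pr\nolimits_0(R_n>u)\big|\to0\quad\text{and}\quad\limsup_n\Pr\nolimits_{\delta_n}(\hat p_n\le\alpha_0)\le\alpha_0.$$

*(ii) If $n^{1/4}|\delta_n|\to\infty$, the power of the permutation test tends to one.*

For symmetric $G$, the inequality $\kappa>1+2/r$ is the same as $r\lambda_1>1$. To compare with the other side of the threshold, let $\bar y$ and $\hat\sigma^2$ be the sample mean and variance. Take $t=0$ and $f_{1},f_2=N(\bar y\pm s,\hat\sigma^2)$ in (2), use $\log\cosh\ge0$, and optimize over $s$. This gives
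$$R_n\ge\Big\{\sum_ix_{c_i}(0)(y_i-\bar y)\Big\}^2\Big/(n\hat\sigma^2).$$
So when $r\lambda_1<1$, the correctly calibrated LRT has power tending to one as soon as $n^{1/2}|\delta_n|\to\infty$. Crossing the threshold changes the required sample size from order $\delta^{-2}$ to at least order $\delta^{-4}$.

A genome scan suffers more. Consider a fixed finite set of marker intervals, with recombination frequencies in $(0,1/2]$, on independently assorting chromosomes. The scan statistic is the largest value of $R_n$ over the intervals. Its permutation test permutes whole marker vectors.

**Theorem 4.** *Let $(f,G)$ satisfy Condition B in the Appendix, as in Theorems 1 and 2. Suppose that $\Delta(G,r_{\max})>0$, where $r_{\max}$ is the largest recombination frequency. Suppose that the chromosome carrying the QTL has no interval with frequency $r_{\max}$. Then there is $\delta_0>0$ such that, under (4) with any fixed $|\delta|\le\delta_0$:*

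*(i) with probability tending to one, the scan statistic is attained only on chromosomes without the QTL;*

*(ii) the limit superior of the power of the genome-wide permutation test is at most $\alpha_0$.*

By Theorem 1, such a $G$ exists for every kernel satisfying Condition K, however dense the map. For the normal kernel, any $G$ with finite variance and infinite kurtosis will do.

## 3 Examples

Table 1 gives the critical frequency $r^*=1/\lambda_1$ for the normal kernel. It also gives the corresponding Haldane distance $-50\log(1-2r^*)$.

**Table 1.** Thresholds from Theorem 2.

| Null distribution | $\gamma$ | $\kappa$ | $r^*$ | Distance (cM) |
|---|---|---|---|---|
| Logistic | 0 | 4.2 | above $1/2$ | none |
| Laplace | 0 | 6 | 0.400 | 80 |
| $t_5$ | 0 | 9 | 0.250 | 35 |
| Exponential | 2 | 9 | 0.219 | 29 |
| $0.99N(0,1)+0.01N(0,5^2)$ | 0 | 14.1 | 0.152 | 18 |
| Standard lognormal | 6.18 | 113.9 | 0.018 | 1.8 |
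| $t_4$ | 0 | $\infty$ | 0 | 0 |

Liu et al. simulate at spacings of 5, 10 and 20 cM. The contaminated normal is in the linear regime at 20 cM. The lognormal is in it at all three spacings.

## 4 Discussion

The assumption of a known kernel cannot be removed by choosing a better fixed kernel or a closer fixed pair of markers. For the normal kernel and finite variance, a tight null limit survives exactly when $r\lambda_1<1$.

The divergence does not depend on excluding double recombination. Suppose that the fitted weights at some position are $(1\pm x)/2$, where $x$ is symmetrically distributed and $r'=1-Ex^2>0$. By concavity,
$$\tfrac12\log\{1+(1-x^2)\sinh^2q\}\ge(1-x^2)\log\cosh q,$$
so the population gain is at least $\Delta(G,r')$. We have not determined the exact threshold for such designs or for non-normal kernels.

Our results are asymptotic, and we report no simulations. Near the threshold the linear term may become visible only in large samples. The lower bounds do not cover estimated kernels or rank methods such as that of Kruglyak and Lander (1995).

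## Appendix

### Regularity conditions

**K.** The density $f$ is positive and continuous, and $f(y)\le\min\{v_0,v_1|y|^{-\nu}\}$ for some $v_0,v_1>0$ and $\nu>1$.

**I.** For every $L<\infty$, $\ E\sup_{|a|\le L,\ 0\le b\le L}|\log f(a+bY)|<\infty$.

**B.** Either (B1) $f$ satisfies K, and $G$ is continuous and satisfies I; or (B2) $f$ is normal and $G$ has finite positive variance.

Condition K follows from Conditions A2 and A6 of Liu et al. Under (B2) we always standardize $G$. The letter $C$ denotes constants that may change from line to line.

For $|w|\le1$, let
$$I(w)=\tfrac12\sum_\pm(1\pm w)\log(1\pm w)=\sum_{k\ge1}\frac{w^{2k}}{2k(2k-1)}.$$
We use the duality
$$\log\cosh q\ge wq-I(w),\quad\text{with equality at }w=\tanh q. \tag{5}$$
This is the variational form of a mixture likelihood (Hathaway, 1986; Neal and Hinton, 1998).

### Four technical lemmas

**Lemma 1.** *Assume Condition B. There are $\delta_1>0$ and a compact set $\mathcal C\subset\mathbb R\times(0,\infty)$ with the following properties, where $\mathcal K=[-1,1]\times\mathcal C^2$.*

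*(a) With probability tending to one, for all data with $\max_i|y_i-Y_i|\le\delta_1$, both suprema in (2) are attained in $\mathcal K$. Under (B2) we may take $\mathcal C=\{|\mu|\le3,\ 1/5\le\sigma^2\le5\}$.*

*(b) For every $\epsilon>0$ there is $\delta>0$ such that, with probability tending to one, all data with $\max_i|y_i-Y_i|\le\delta$ satisfy*
$$\sup_{\mathcal K}|l_n/n-l|\le\epsilon\quad\text{and}\quad|R_n/n-2\Delta(G,r)|\le4\epsilon.$$

*In particular, $R_n/n\stackrel p\to2\Delta(G,r)$ under the null.*

*Proof.* (a) As in Liu et al., compactness comes from classes 1 and 4. Each has limiting proportion at least $1/4$.

Under (B2), take $\delta_1=0.1$. One EM update of $f_1,f_2$ at fixed $t$ does not decrease $l_n$. It makes $(\mu_1,\sigma_1^2)$ a weighted mean and variance, with weights in $[0,1]$ that equal one on class 1. If $s_1^2$ is the sample variance in that class, then
$$\sigma_1^2\ge n_1s_1^2/n,\qquad \mu_1^2+\sigma_1^2\le\sum_iy_i^2/n_1.$$
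Since $0.9^2/4>1/5$ and $4(1.1)^2<5$, the update lies in $\mathcal C$ with probability tending to one. The same holds for $f_2$ and for the null fit.

Under (B1), fix $0<\epsilon_0<\min\{1/30,(\nu-1)/5\}$. Choose $\delta_1$ so that closed intervals of length $4\delta_1$ have $G$-probability at most $\epsilon_0/2$. Let $d(\mu)=\delta_1$ for $|\mu|$ below a large constant, and $d(\mu)=|\mu|/2$ otherwise. By the Glivenko–Cantelli theorem, with probability tending to one, every interval $\mu\pm d(\mu)$ contains at most $\epsilon_0n$ of the $y_i$. Outside that interval,
$$f(y;\mu,\sigma)\le F(\mu,\sigma):=\min\{v_0/\sigma,\ v_1\sigma^{\nu-1}d(\mu)^{-\nu}\}\le C_0$$
for a constant $C_0\ge1$. At least $n/5$ members of each of classes 1 and 4 lie outside any such interval. Hence
$$\frac{l_n}n\le\log C_0+\sum_{h=1}^2\Big\{\epsilon_0\log^+\frac{v_0}{\sigma_h}+\frac15\log\frac{F(\mu_h,\sigma_h)}{C_0}\Big\}.$$
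Each term in braces is bounded above and tends to $-\infty$ as $(\mu_h,\sigma_h)$ leaves compact sets. By Condition I, $l_n(0,f,f)/n$ exceeds a constant with probability tending to one. This proves (a).

(b) The summands of $l_n$ are continuous on $\mathcal K$ and have an integrable envelope. The uniform law of large numbers therefore applies when $y_i=Y_i$. Moving $Y_i$ by at most $\delta$ changes its summand by at most
$$\sup_{(\mu,\sigma)\in\mathcal C,\ |d|\le\delta}|\log f(Y_i+d;\mu,\sigma)-\log f(Y_i;\mu,\sigma)|.$$
The mean of this bound tends to zero with $\delta$, by dominated convergence. This gives the first inequality. Part (a) and the law of large numbers at each fixed parameter show that the suprema defining $\Delta$ may also be restricted to $\mathcal K$. The second inequality follows. ∎

The other lemmas concern (B2). Let $\phi$ be the standard normal density and put $\Psi=l-E\log\phi(Y)$, so that $\Delta=\sup\Psi$. For a function $w=w(Y)$ with values in $[-1,1]$, define
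$$B=rE\Big\{w\begin{pmatrix}1&Y\\Y&Y^2\end{pmatrix}\Big\}=\begin{pmatrix}u&a\\a&\tilde u\end{pmatrix}.$$
Its eigenvalues $b_1,b_2$ lie in $[-r,r]$. With $\mathrm{Id}$ the identity matrix, put
$$m_\pm=\frac{\pm a}{1\pm u},\qquad V_\pm=\frac{\det(\mathrm{Id}\pm B)}{(1\pm u)^2},\qquad\Phi(w)=-\frac14\sum_\pm(1\pm u)\log V_\pm-rEI(w).$$

**Lemma 2.** *Assume (B2), and write $f_+=f_1$, $f_-=f_2$. For every such $w$,*
$$\Psi(0,f_1,f_2)\ge\Phi(w)-\sum_\pm\frac{1\pm u}2\,\mathrm{KL}\{N(m_\pm,V_\pm)\,\|\,f_\pm\},$$
*with equality for $w=\tanh q$. Hence $\Delta=\sup_w\Phi(w)$.*

*Proof.* By (3) and (5),
$$\Psi(0,f_1,f_2)\ge\sum_\pm E\Big\{\frac{1\pm rw}2\log f_\pm(Y)\Big\}-E\log\phi(Y)-rEI(w),$$
with equality at $w=\tanh q$. The measure $\frac12(1\pm rw)\,dG$ has mass $(1\pm u)/2$. After normalization it has mean $m_\pm$ and variance $V_\pm$. Since $\log f_\pm$ is quadratic, its normalized integral equals its integral under $N(m_\pm,V_\pm)$. That integral is $E\log\phi(Y)-\frac12\log V_\pm-\mathrm{KL}\{N(m_\pm,V_\pm)\|f_\pm\}$. ∎

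**Lemma 3.** *Assume (B2), $r\le1/2$ and $r\lambda_1\le1$. Put $\varrho=(3+\sqrt5)/2$, so that $\varrho<8/3$. Then*
$$\Phi(w)\le-\Big(\frac1{12}-\frac\varrho{32}\Big)rEw^4.$$
*Consequently $\Psi(t,f_1,f_2)<0$ unless $f_1=f_2=\phi$.*

*Proof.* We first show that
$$b_1^{2k}+b_2^{2k}\le\varrho\,r^{2k-1}Ew^{2k},\qquad k\ge1. \tag{6}$$
Let $U=(1,\sqrt2Y,Y^2)^\top$. Its mean is $(1,0,1)^\top$ and its covariance is $\operatorname{diag}(0,2M)\preceq\operatorname{diag}(0,2/r,2/r)$. The largest eigenvalue of $EUU^\top$ is therefore at most
$$1+r^{-1}+\sqrt{1+r^{-2}}\le\varrho/r.$$
Let $o_1,o_2$ be orthonormal eigenvectors of $B$ and put $\ell_j=(1,Y)o_j$. Then $E\ell_j^2=1$ and $b_j=rE(w\ell_j^2)$. Jensen's inequality gives $|b_j/r|^k\le E(|w|^k\ell_j^2)$. The right sides are the diagonal entries, in the basis $o_1,o_2$, of $E\{|w|^k(1,Y)^\top(1,Y)\}$. The Frobenius norm of this matrix is $|E(|w|^kU)|$. By the Cauchy–Schwarz inequality,
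$$\sum_j(b_j/r)^{2k}\le|E(|w|^kU)|^2\le(\varrho/r)Ew^{2k}.$$
This proves (6). The argument did not use $|w|\le1$.

Next, the definition of $\Phi$ gives
$$\Phi(w)=\sum_{j=1}^2\Big\{-\frac14\log(1-b_j^2)-\frac u2\operatorname{artanh}b_j\Big\}+I(u)-rEI(w).$$
The terms of degree two in $(b_1,b_2,u)$ add up to
$$\frac14\sum_j(b_j-u)^2=\frac12\big|rE\{wT(Y)\}\big|^2\le\frac{r^2\lambda_1}2\operatorname{Var}w\le\frac r2Ew^2-u^2.$$
Because $|u|,|b_j|\le1/2$, we also have
$$I(u)-\frac{u^2}2\le\frac{u^4}{12(1-u^2)}\le\frac{u^2}{36},\qquad \frac{|u|}2|\operatorname{artanh}b_j-b_j|\le\frac29|u||b_j|^3\le\frac{u^2}3+\frac{b_j^6}{27}.$$
The total coefficient of $u^2$ is $-1+\frac1{36}+\frac23<0$. The term $\frac r2Ew^2$ cancels the first term of $rEI(w)$. Using (6) and $r^{2k-1}\le4^{1-k}r$, we obtain
$$\Phi(w)\le r\sum_{k\ge2}\Big[\varrho\,4^{1-k}\Big\{\frac1{4k}+\frac{\mathbf 1(k=3)}{27}\Big\}-\frac1{2k(2k-1)}\Big]Ew^{2k}.$$
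For $k=2$ the bracket is $\varrho/32-1/12<0$. For $k=3$ it is below $13/648-1/30<0$. For $k\ge4$ it is negative because $\frac43(2k-1)<4^{k-1}$. This proves the bound.

Finally, suppose that $\Psi(t,f_1,f_2)\ge0$. Then $\Psi(0,f_1,f_2)\ge0$. Lemma 2 with $w=\tanh q$ forces $w=0$ almost surely and both divergences to vanish. Thus $f_1=f_2=\phi$. ∎

**Lemma 4.** *Assume (B2), $r\le1/2$, and that $G$ is symmetric. Then $\mu_1^2+\mu_2^2\le C(\Delta-\Psi)$ on $\mathcal K$.*

*Proof.* Split $w=\tanh q$ into even and odd parts, $w=w_e+w_o$. The function $w_e$ has the same $u$ and $\tilde u$ as $w$, and its off-diagonal entry is zero. Hence
$$V_\pm(w)=V_\pm(w_e)(1-\chi_\pm),\qquad \chi_\pm=\frac{a^2}{(1\pm u)(1\pm\tilde u)}.$$
The eigenvalues of $\mathrm{Id}\pm B$ lie in $[1/2,3/2]$. So
$$1-\chi_\pm\ge4\det(\mathrm{Id}\pm B)/\{\operatorname{tr}(\mathrm{Id}\pm B)\}^2\ge3/4,$$
and therefore
$$-\frac14\sum_\pm(1\pm u)\log(1-\chi_\pm)\le\frac13\sum_\pm\frac{a^2}{1\pm\tilde u}\le\frac89a^2.$$
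On the other hand, symmetry, $I''\ge1$ and $a=rE(w_oY)$ give
$$rEI(w)-rEI(w_e)\ge\frac r2Ew_o^2\ge\frac{a^2}{2r}\ge a^2.$$
Thus $\Phi(w)\le\Phi(w_e)-a^2/9\le\Delta-a^2/9$. On $\mathcal K$ the variances are at most 5, so Lemma 2 yields
$$\Delta-\Psi\ge a^2/9+\{(\mu_1-m_+)^2+(\mu_2-m_-)^2\}/40.$$
Since $|m_\pm|\le2|a|$, the claim follows. ∎

### Proof of Theorem 1

The proof compares the curvature of the best null fit with that of the entropy. A comparison of this kind characterizes mixable losses (van Erven et al., 2012).

Let $G_\rho=(1-\rho)P+\rho P_k$, which satisfies (B1), and put
$$V(\rho)=\sup_{\mu,\sigma}E_{G_\rho}\log f(Y;\mu,\sigma).$$
In this proof $C$ does not depend on $k\ge1$. Since $P$ has a bounded density, $-E_P\log|Y-m|\le C$ uniformly in $m$. Condition K then gives
$$E_{P_k}\log f(Y;\mu,\sigma)\le C+\min\{-\log\sigma,\ (\nu-1)\log\sigma-\nu\log k\}. \tag{7}$$
So $V$ is finite on $[0,1]$. As a supremum of affine functions it is convex and lower semicontinuous, and hence continuous on $[0,1]$.

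Put $\rho_1=1/\nu$. Apply the first bound in (7) to $P=P_1$ and the second to $P_k$. At $\rho_1$ the terms in $\log\sigma$ cancel. For lower bounds, use $(\mu,\sigma)=(0,1)$ and $(0,k)$ with Condition I. We obtain
$$V(\rho_1)\le-\log k+C,\qquad V(0)\ge-C,\qquad V(\rho_0)\ge-\log k-C. \tag{8}$$

Suppose that $\Delta(G_\rho,r)=0$ for all $\rho\in(0,\rho_0)$. For small $h$, apply (5) with $w=h/(r\rho)$ under $P_k$ and with $w=-h/\{r(1-\rho)\}$ under $P$. For all $f_1,f_2$ this gives
$$V(\rho)\ge\tfrac12E_{G_{\rho+h}}\log f_1+\tfrac12E_{G_{\rho-h}}\log f_2-r\rho I\Big(\frac h{r\rho}\Big)-r(1-\rho)I\Big(\frac h{r(1-\rho)}\Big).$$
Taking suprema over $f_1$ and $f_2$,
$$V(\rho+h)+V(\rho-h)-2V(\rho)\le\frac{h^2}{r\rho(1-\rho)}+O(h^4).$$

Let $H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. The continuous function $V+H/r$ has nonpositive upper symmetric second derivative on $(0,\rho_0)$. It is therefore concave on $[0,\rho_0]$. As $0\le H\le\log2$,
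$$V(\rho_1)+r^{-1}\log2\ge(1-\rho_1/\rho_0)V(0)+(\rho_1/\rho_0)V(\rho_0).$$
By (8), $(1-\rho_1/\rho_0)\log k\le C+r^{-1}\log2$, which is false for large $k$. Hence $\Delta(G_\rho,r)>0$ for some $\rho\in(0,\rho_0)$. Lemma 1 completes the proof. ∎

### Proof of Theorem 2

Write a normal density as $\phi\exp\{\eta^\top T-K(\eta)\}$, where $\eta_1=\mu/\sigma^2$, $\tau=\sigma^{-2}=1-\sqrt2\eta_2$ and
$$K(\eta)=\frac{\eta_1^2}{2\tau}+\frac{\tau-1-\log\tau}2=\frac{|\eta|^2}2+K_3(\eta)+K_4(\eta)+O(|\eta|^5).$$
Here $K_3=\eta_1^2\eta_2/\sqrt2+\sqrt2\eta_2^3/3$ and $K_4=\eta_1^2\eta_2^2+\eta_2^4/2$.

Give $f_1,f_2$ the natural parameters $\alpha\pm\beta$, and put $\vartheta=(t,\alpha,\beta)$. Define
$$\bar K,\tilde K=\tfrac12\{K(\alpha+\beta)\pm K(\alpha-\beta)\},\qquad\psi(x,q)=\log(\cosh q+x\sinh q).$$
Then $q=\beta^\top T-\tilde K$, and $L_n=l_n-\sum_i\log\phi(y_i)$ equals $\sum_im_\vartheta(c_i,y_i)$, where
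$$m_\vartheta(c,y)=\alpha^\top T(y)-\bar K+\psi\{x_c(t),q(y)\}.$$
Moreover,
$$R_n=2\sup L_n-N_n,\qquad N_n=n(\bar y^2+\hat\sigma^2-1-\log\hat\sigma^2). \tag{9}$$

In Parts (i) and (ii), Lemmas 1 and 3 show that the maximizing $(\alpha,\beta)$ tends to zero in probability. We therefore work on a neighbourhood of zero that shrinks slowly enough. All remainders are uniform on it and in $|t|\le1$. With $\zeta=|\alpha|+|\beta|^2$, we have $\tilde K=O(|\beta|\zeta)$ and $|q(y)|\le C|\beta|(1+y^2)$.

The function $\psi(x,\cdot)$ is the cumulant generating function of a $\pm1$ variable with mean $x$. Each of its derivatives is thus bounded uniformly in $x$ and $q$. Its Taylor remainder after degree $k$ is $O\{\min(|q|^k,|q|^{k+1})\}$. Its expansion begins
$$xq+\tfrac12(1-x^2)q^2-\tfrac13x(1-x^2)q^3-\tfrac1{12}(1-x^2)(1-3x^2)q^4. \tag{10}$$
If $EY^{2k}<\infty$, dominated convergence shows that the remainders sum to $o_p(n|\beta|^k)$.

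Let
$$S_0=n^{-1/2}\sum_iT(Y_i),\qquad S(t)=n^{-1/2}\sum_ix_{c_i}(t)T(Y_i)=S_1+tS_2.$$
The vectors $S_1,S_2$ converge jointly to independent centred normal vectors with covariances $(1-r)M$ and $rM$. Also $N_n=|S_0|^2+o_p(1)$. Put $A_t=\mathrm{Id}-r(1-t^2)M$.

*Proof of Part (i).* Expanding to degree two gives
$$L_n=\sqrt n\{\alpha^\top S_0+\beta^\top S(t)\}-\frac n2(|\alpha|^2+\beta^\top A_t\beta)+o_p\{n(|\alpha|^2+|\beta|^2)\}. \tag{11}$$
The matrices $A_t$ are uniformly positive definite, so the maximizing $(\alpha,\beta)$ is $O_p(n^{-1/2})$. Maximizing (11) and using (9),
$$R_n=\sup_tS(t)^\top A_t^{-1}S(t)+o_p(1).$$
Diagonalizing $M$ and applying the continuous mapping theorem gives the limit.

*Proof of Part (ii).* Expansion (11) needs only four moments, and now $e^\top A_0e=0$. Taking $t=0$, $\alpha=S_0/\sqrt n$ and $\beta=\pm be/\sqrt n$ gives $R_n\ge2b|e^\top S_1|+o_p(1)$ for every $b>0$. Hence $R_n\stackrel p\to\infty$.

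Now assume $EY^8<\infty$. To see that $D>0$, apply (6) with $k=2$ and $w=e^\top T(Y)$. Since $rMe=e$,
$$B=\begin{pmatrix}0&e_1\\e_1&\sqrt2e_2\end{pmatrix},\qquad b_1^4+b_2^4=4-2e_1^4.$$
It follows that
$$\frac r{12}Ew^4\ge\frac{4-2e_1^4}{12\varrho r^2}>\frac{4-2e_1^4}8,$$
which says that $D>0$.

We use all four terms of (10).

- The linear term, together with $\sum_i\alpha^\top T(Y_i)$, contributes $\sqrt n\beta^\top S(t)+O_p(\sqrt n\zeta)$.
- By the central limit theorem, the quadratic term contributes $\frac n2r(1-t^2)\beta^\top M\beta+O_p(\sqrt n\zeta)+o(n\zeta^2)$.
- The cubic term is a combination, with coefficients $O(|\beta|^3)$, of the sums $\sum_i\{\mathbf 1(c_i=2)-\mathbf 1(c_i=3)\}Y_i^j$ for $j\le6$. The summands are centred and have a finite moment of order $4/3$. By the Marcinkiewicz–Zygmund law, the contribution is $o_p(n^{3/4}|\beta|^3)=o_p(1+n\zeta^2)$.
- The quartic term contributes $-\frac{nr}{12}(1-t^2)(1-3t^2)E(\beta^\top T)^4+o_p(n\zeta^2)$.

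Next, $K_4(\beta)-\frac12|\nabla K_3(\beta)|^2=-\frac12|\beta|^4+\frac14\beta_1^4$. Completing the square in $\alpha$ gives
$$\bar K=\tfrac12|\beta|^2+\tfrac12|\alpha+\nabla K_3(\beta)|^2-\tfrac12|\beta|^4+\tfrac14\beta_1^4+o(\zeta^2). \tag{12}$$

Write $\beta=se+s'e'$, with $e'$ a unit vector orthogonal to $e$, and set
$$Q=\tfrac12|\alpha+\nabla K_3(\beta)|^2+\tfrac12\beta^\top A_t\beta+Ds^4.$$
As $r\lambda_2\le1/2$, we have $\beta^\top A_t\beta\ge t^2s^2+s'^2/2$. Hence $\zeta^2+t^2s^2+s'^2\le CQ$. The remaining quartic terms in $-L_n/n$ satisfy
$$\tfrac r{12}(1-t^2)(1-3t^2)E(\beta^\top T)^4-\tfrac12|\beta|^4+\tfrac14\beta_1^4=Ds^4+O(t^2s^4+|s'||\beta|^3)=Ds^4+o(Q).$$
Also $\sqrt n\beta^\top S(t)=\sqrt n\,s\,e^\top S_1+O_p(\sqrt{nQ})$, and $\sqrt{nQ}\le n^{1/6}+n^{-1/6}nQ$. Collecting terms,
$$L_n=\sqrt n\,s\,e^\top S_1-nQ\{1+o_p(1)\}+o_p(n^{1/3}).$$
We have $Q\ge Ds^4$, with equality when $t=s'=0$ and $\alpha=-\nabla K_3(\beta)$. Putting $s=n^{-1/6}v$ yields
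$$n^{-1/3}R_n=2\sup_v(v\,e^\top S_1-Dv^4)+o_p(1)=\tfrac32(4D)^{-1/3}|e^\top S_1|^{4/3}+o_p(1).$$
Finally, $e^\top S_1\stackrel d\to N\{0,(1-r)/r\}$.

*Proof of Part (iii).* Take $t=0$, $\alpha=0$ and $\beta=se$. As $s\to0$, we have $\bar K/s^2\to1/2$ and $q/s\to e^\top T$. Since $\Psi=-\bar K+rE\log\cosh q$, Fatou's lemma gives
$$\liminf_{s\to0}\Psi/s^2\ge(r\lambda_1-1)/2>0.$$
This includes the case $\kappa=\infty$. So $\Delta>0$, and Lemma 1 applies. ∎

**Remark A.1.** Let $v=2/r$, and let $Y$ be symmetric with $Y^2\in\{0,v+1\}$ and $EY^2=1$. Then $r\lambda_1=1$ and $D=(v^2-v-11)/24$. By (12), $\Psi=-Ds^4+o(s^4)$ along $t=0$, $\beta=se$, $\alpha=-\nabla K_3(\beta)$. At $r=1/2$ we have $D=1/24$. At the formal value $r=0.52$ we have $D<0$, and the conclusion of Lemma 3 fails.

### Proof of Theorem 3

By Theorem 2, $\Delta>0$. Let $\mathcal M$ be the compact set of maximizers of $\Psi$ in $\mathcal K$. On $\mathcal M$, the variable $q(Y)$ is not almost surely zero, so $t=0$ by (3). Lemma 4 gives $\alpha_1=\beta_1=0$ there. By compactness, $|\beta_2|\ge b_0>0$ on $\mathcal M$.

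A superscript $0$ indicates that $y_i$ is replaced by $Y_i$. Both $(c_i,Y_i)_{i\le n}$ and $(c_{\pi(i)},Y_i)_{i\le n}$ are null samples. By Lemma 1, the maximizers of $L_n$ and $L_n^\pi$ approach $\mathcal M$ in probability. We may therefore work on $\mathcal K'=\mathcal K\cap\{|t|\le1/2\}$.

For $\vartheta\in\mathcal K'$ and $|d|\le1$, the function $m_\vartheta(c,y+d)$ is Lipschitz in $(\vartheta,d)$ with the square-integrable constant $C(1+y^2)$. A Lipschitz class of this kind, indexed by a bounded Euclidean set, is Donsker (van der Vaart, 1998, Example 19.7). In particular,
$$L_n^0=n\Psi+\sqrt n\,\mathbb G_n,$$
where $\mathbb G_n$ is bounded in probability and asymptotically equicontinuous. The same holds for $L_n^{0\pi}$.

Put $h_\vartheta(c,d)=Em_\vartheta(c,Y+d)$. Condition on the genotypes, and group the individuals by $(c_i,g_i)$, with group sizes $n_{cg}$. Equicontinuity in $d$ within each group gives
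$$L_n-L_n^0=\sum_{c,g}n_{cg}\{h_\vartheta(c,g\delta)-h_\vartheta(c,0)\}+o_p(\sqrt n).$$
Here $n_{cg}=\frac n2p_c\{1+gx_c(t_0)\}+O_p(\sqrt n)$. For the permuted data the same formula holds with $n_{cg}=\frac n2p_c+O_p(\sqrt n)$. Since $|\partial_y^2m_\vartheta|\le C(1+y^2)$, the derivative $\partial_d^2h_\vartheta$ is jointly continuous. Hence, uniformly on $\mathcal K'$,
$$\begin{aligned}L_n&=L_n^0+n\delta J_1+n\delta^2J_2+o_p(\sqrt n+n\delta^2),\\ L_n^\pi&=L_n^{0\pi}+n\delta^2J_2+o_p(\sqrt n+n\delta^2),\end{aligned}\tag{13}$$
where
$$J_1(\vartheta)=\sum_cp_cx_c(t_0)\,\partial_dh_\vartheta(c,0),\qquad J_2(\vartheta)=\tfrac12\sum_cp_c\,\partial_d^2h_\vartheta(c,0).$$
The function $J_1$ is Lipschitz in $(\alpha_1,\beta_1)$. It vanishes when $\alpha_1=\beta_1=0$, because $m_\vartheta$ is then even in $y$. Lemma 4 therefore gives $J_1^2\le C(\Delta-\Psi)$. At $t=0$ the terms from classes 2 and 3 cancel, and $J_1=(1-r)\beta_1$.

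*Proof of Part (i).* Now $n\delta^2=o(\sqrt n)$ and $N_n=O_p(1)$. Also $n|\delta J_1|\le n(\Delta-\Psi)+Cn\delta^2$. At the maximizer $\hat\vartheta$, (13) and equicontinuity give
$$L_n(\hat\vartheta)\le n\Delta+\sqrt n\,\mathbb G_n(\hat\vartheta)+o_p(\sqrt n)\le\max_{\mathcal M}L_n^0+o_p(\sqrt n).$$
The reverse inequality holds because $J_1=0$ on $\mathcal M$. The same argument applies with $\delta=0$ and after permutation. With $W_n=2\max_{\mathcal M}L_n^0$, we conclude that
$$R_n,\ R_n^0=W_n+o_p(\sqrt n),\qquad R_n^\pi,\ R_n^{0\pi}=W_n^\pi+o_p(\sqrt n). \tag{14}$$

We next show that $W_n$ is spread out on the scale $\sqrt n$. Let $\mathcal F$ be generated by the $Y_i$, the index sets of classes 2 and 3, and $n_1$. Put $X_n=\sum_ix_{c_i}(0)(Y_i^2-1)/\sqrt2$. On $\mathcal M$, the quantity $L_n^0$ is $\beta_2X_n$ plus an $\mathcal F$-measurable term.

Given $\mathcal F$, then, $W_n$ is a maximum of affine functions of $X_n$ whose slopes have modulus at least $2b_0$. The values of $X_n$ that place $W_n$ in an interval of length $\ell$ lie in at most two intervals of length $\ell/(2b_0)$.

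Given $\mathcal F$, class 1 is a simple random sample from the union of classes 1 and 4. A standardized sample sum is asymptotically normal if the sampling fraction tends to $1/2$ and the largest squared deviation is negligible against the sum of squared deviations (Hájek, 1960). Both conditions hold almost surely, because $1<\kappa<\infty$. Also $\operatorname{Var}(X_n\mid\mathcal F)/n$ has a positive limit. Therefore, for every $\epsilon_n\downarrow0$,
$$\sup_u\Pr(|W_n-u|\le\epsilon_n\sqrt n\mid\mathcal F)\stackrel p\to0. \tag{15}$$
Together, (14) and (15) prove the first assertion.

Given the data, the permuted labels are uniform among arrangements with the given class sizes. So $W_n^\pi$ and $W_n$ are independent given $\mathcal F$. By (14) and (15), the events $\{R_n^\pi\ge R_n\}$ and $\{R_n^{0\pi}\ge R_n^0\}$ differ with probability tending to zero. Thus $E|\hat p_n-\hat p_n^0|\to0$. Since $\Pr(\hat p_n^0\le u)\le u$ for all $u\in[0,1]$, the second assertion follows.

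*Proof of Part (ii).* Now $\sqrt n=o(n\delta^2)$. Let $\vartheta^*$ maximize $J_2$ over $\mathcal M$. The maximizer of $L_n^\pi$ approaches $\mathcal M$, so (13) gives
$$\sup L_n^\pi\le n\Delta+n\delta^2\{J_2(\vartheta^*)+o_p(1)\}.$$
Change the coordinate $\beta_1$ of $\vartheta^*$ from $0$ to $s$. Then $\bar K$ changes by $O(s^2)$ and $q(y)$ changes by $sy+O(s^2)$. By symmetry and convexity, adding $sY$ to the even function $q(Y)$ does not decrease $E\log\cosh q(Y)$. So $\Psi\ge\Delta-Cs^2$ at the new point. Taking $s=b\delta$ in (13),
$$\sup L_n\ge n\Delta+n\delta^2\{J_2(\vartheta^*)+(1-r)b-Cb^2+o_p(1)\}.$$
Choose $b>0$ with $(1-r)b>Cb^2$. Since $N_n$ is unchanged by permutation, $E\hat p_n=\Pr(R_n^\pi\ge R_n)\to0$. ∎

### Proof of Theorem 4

The function $r\mapsto\Delta(G,r)$ is a supremum of affine functions and vanishes at zero. Hence
$$\Delta(G,r)\le(r/r_{\max})\Delta(G,r_{\max}),\qquad 0\le r\le r_{\max}.$$
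So there is a positive gap between $\Delta(G,r_{\max})$ and the values of $\Delta$ on the chromosome carrying the QTL.

Apply Lemma 1(b) to each of the finitely many intervals, with $4\epsilon$ smaller than this gap. Let $\delta_0$ be the smallest resulting $\delta$. This proves Part (i). The lemma applies equally to the permuted markers.

Let $\tilde R_n$ be the maximum of $R_n$ over the other chromosomes. With probability tending to one, the scan statistic equals $\tilde R_n$ and its permuted version equals $\tilde R_n^\pi$. The permutation $p$-values of the two statistics therefore differ by $o_p(1)$. The markers used by $\tilde R_n$ are independent of the phenotypes, so its $p$-value is valid under (4). Part (ii) follows. ∎
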